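# EXACT LOCAL MINIMAX RISK FOR AN INFINITELY SMOOTH DENSITY WITH CENSORED AND LOCALLY PRIVATE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely smooth lifetime density is estimated at a point from right-censored observations, each disclosed only under $\alpha$-local differential privacy. We find the exact asymptotics of the local minimax quadratic risk, over all estimators and all interactive protocols, for levels $\alpha=\alpha_n$ with $n\min(1,\alpha^2)\to\infty$. The censoring times are nonnegative and their law is unknown. At the point of interest the density is positive, and the censoring distribution function is continuous and less than one. The constant is the value of an extremal problem for band-limited functions. Privacy is asymptotically free if and only if $\alpha-r^{-1}\log\log n\to\infty$, where $r\in(0,1)$ is the smoothness exponent. For fixed $\alpha$, and with public randomization, three-valued messages are efficient, while one-bit messages are efficient if and only if $\alpha\le\log2$.

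*Key words and phrases:* Exact constant, local minimax risk, local differential privacy, randomized response, band-limited function, random censorship.

## 1. Introduction and some definitions

Let the lifetimes $T_1,\dots,T_n$ be iid real random variables with density $f$ and distribution function $F$. Let the censoring times $C_1,\dots,C_n\in[0,\infty]$ be iid with distribution function $G$ and independent of the lifetimes. The $i$-th respondent holds $X_i=(Z_i,\Delta_i)$, where $Z_i=\min(T_i,C_i)$ and $\Delta_i=1\{T_i\le C_i\}$. Neither $f$ nor $G$ is known, and $f(x)$ is to be estimated at a given $x>0$. Write $\bar F=1-F$ and $\bar G=1-G$.

For very smooth densities, pointwise estimation has an efficiency theory with exact constants; see Ibragimov and Hasminskii (1982), Golubev and Levit (1996) and, under censoring, Belitser (1998). Belitser and Levit (2001) treated densities whose Fourier transforms decay like $\exp(-\delta|t|^r)$, $0<r<1$. They found that the local minimax risk behaves like

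$$\frac{f(x)}{\pi\bar G(x)}\,\frac1n\left(\frac{\log n}{2\delta}\right)^{1/r}.\tag{1.1}$$

This theory assumes that the statistician sees the individual records. Lifetime records are often confidential, and under local differential privacy only randomized versions of them are disclosed. Efficiency then concerns the design of the disclosure as well as the estimator.

In nonparametric problems of this kind, optimal *rates* are well understood. See Duchi *et al.* (2018), Butucea *et al.* (2020) and Kroll (2019), and see Egéa and Escobar-Bach (2023) for censored data with private failure indicators. Closest to our problem, Rohde and Steinberger (2020) showed that the rate for a linear functional is governed by its total variation modulus and is attained with binary messages. Exact *constants* have been found for finite-dimensional parameters (Ye and Barg (2019), Steinberger (2024)). To our knowledge, no exact constant was known for private estimation of a density at a point, even without censoring.

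We find this constant for the classes of Belitser and Levit. The privacy level may tend to zero, stay fixed or grow, and (1.1) appears at one end of the range. The answer also shows when binary messages, which are rate optimal, fail to be efficient.

An *$\alpha$-private protocol* produces a transcript $Y$ whose conditional density given $X_1,\dots,X_n$, with respect to some $\sigma$-finite measure, has the form

$$\prod_{i=1}^nQ_i(y,X_i),\qquad Q_i(y,\xi)\le e^\alpha Q_i(y,\xi')\quad\text{for all }y,\xi,\xi'.\tag{1.2}$$

This covers non-interactive, sequential and fully interactive protocols. A protocol is *$k$-valued* if each respondent speaks once and sends one of $k$ symbols, through an $\alpha$-private channel that may depend on earlier messages and on public random numbers.

For a set $V$ of pairs $(f,G)$, the *local minimax risk* is

$$r_n(V)=\inf\ \sup_{(f,G)\in V}E_{f,G}\big(\tilde f_n(Y)-f(x)\big)^2,$$

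where the infimum is over all $\alpha_n$-private protocols and all estimators. We write $r_n^{(k)}(V)$ when only $k$-valued protocols are allowed.

## 2. Main results

Put $\hat f(t)=\int e^{ity}f(y)\,dy$ and $\|f\|_\delta^2=(2\pi)^{-1}\int e^{2\delta|t|^r}|\hat f(t)|^2dt$. The numbers $\delta,R>0$ and $r$ are fixed, with $0<r<1$ except in Theorem 2.4. Let $\mathcal F_\delta$ be the class of densities with $\|f\|_\delta<R$. It is uniformly bounded and equicontinuous.

**DEFINITION 2.1.** Let $V_\epsilon(f_0,G_0)$ consist of the pairs with $f\in\mathcal F_\delta$, $G\ll G_0$ and

$$\|f-f_0\|_\delta+\|f-f_0\|_1<\epsilon,\qquad \|dG/dG_0-1\|_\infty<\epsilon .$$

A nonempty set $V$ of pairs with $f\in\mathcal F_\delta$ is an *admissible neighbourhood* if:

(i) it contains some $V_\epsilon(f,G)$ around each of its points;

(ii) $f(x)$ and $\bar F(x+b)\bar G(x+b)$ are bounded away from zero on $V$, for some $b>0$;

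(iii) the functions $G$ occurring in $V$ are equicontinuous at $x$.

If $f_0\in\mathcal F_\delta$, $f_0(x)>0$, $G_0(x)<1$ and $G_0$ is continuous at $x$, then $V_\epsilon(f_0,G_0)$ is admissible for all small $\epsilon$.

**DEFINITION 2.2.** Let $\mathcal B$ be the space of real continuous integrable functions whose Fourier transforms vanish outside $[-1,1]$. For $\lambda\ge1$ put

$$j_\lambda(p,m)=\max\left\{p^2,\ m^2,\ \frac{\lambda(p^2+m^2)+(p-m)^2}{\lambda+2}\right\},\qquad j_\infty(p,m)=p^2+m^2 .$$

For $\alpha\in[0,\infty]$ and $c\ge0$ define

$$J_\alpha(h)=j_{e^\alpha}\Big(\int h_+,\int h_-\Big),\qquad D_c(h)=\sup\sum_j\frac{\big(\int_{A_j}h\big)^2}{|A_j|+c}.$$

Here $h_\pm$ are the positive and negative parts of $h$, the supremum is over finite families of disjoint sets of finite Lebesgue measure, and $0/0=0$. Let $J_\alpha^*$ and $D_c^*$ be the infima of these functionals over $\{h\in\mathcal B:h(0)=1\}$.

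Given privacy levels $\alpha_n\in(0,\infty)$, write

$$\lambda=e^{\alpha_n},\quad\gamma=\lambda-1,\quad\kappa=\frac{\lambda}{\gamma^2},\quad N=n\min(1,\alpha_n^2),\quad a_n=\left(\frac{\log N}{2\delta}\right)^{1/r}.$$

We always assume that $N\to\infty$. Every such sequence has a subsequence belonging to one of the following two cases.

*Case I:* $\lambda/a_n\to0$ and $\alpha_n\to\alpha\in[0,\infty]$. This includes every fixed level. Put

$$\sigma_n^2(f,G)=\frac{e^{\alpha_n}}{(e^{\alpha_n}-1)^2}\;\frac{a_n^2}{n\,\bar G(x)^2\,J_\alpha^*}.\tag{2.1}$$

*Case II:* $a_n/\lambda\to c_0\in[0,\infty)$. Put

$$\sigma_n^2(f,G)=\frac{f(x)\,a_n}{n\,\bar G(x)\,D_c^*},\qquad c=\frac{c_0}{f(x)\bar G(x)}.\tag{2.2}$$

Our protocols have a small parameter $\eta>0$ and three rounds. Two preliminary rounds estimate $1/\bar G$. In the last round, most respondents apply randomized response to a quantized value of a kernel, which is dual to the extremal problem of Definition 2.2. The construction is given in Section 5.

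**THEOREM 2.1.** *In Cases I and II there are $\alpha_n$-private three-round protocols and estimators $\tilde f_{n,\eta}$, not depending on $f$, $G$ or $V$, such that for every admissible $V$*

$$\limsup_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{(f,G)\in V}\frac{E_{f,G}(\tilde f_{n,\eta}-f(x))^2}{\sigma_n^2(f,G)}\le1 .$$

No amount of further interaction improves on this.

**THEOREM 2.2.** *In Cases I and II, for every admissible $V$ and every $(f,G)\in V$,*

$$\liminf_{n\to\infty}\ r_n(V)/\sigma_n^2(f,G)\ge1 .$$

In either case $\sigma_n^2$ is a function of $n$ times a function of $(f,G)$. The two theorems therefore give the exact risk.

**COROLLARY 2.1.** *In Cases I and II, for every admissible $V$,*

$$r_n(V)=(1+o(1))\sup_{(f,G)\in V}\sigma_n^2(f,G).$$

**COROLLARY 2.2.** *Let $V$ be admissible and $N\to\infty$. Then $r_n(V)$ is asymptotically equivalent to the supremum of (1.1) over $V$ if and only if $\alpha_n-r^{-1}\log\log n\to\infty$.*

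The next theorem gives the number of symbols that an efficient message needs.

**THEOREM 2.3.** *Let $\alpha_n=\alpha\in(0,\infty)$ be fixed and let $V$ be admissible. Then*

$$\frac{r_n^{(3)}(V)}{r_n(V)}\to1,\qquad\frac{r_n^{(2)}(V)}{r_n(V)}\to\frac{J_\alpha^*}{J_0^*}.$$

*The last limit equals one if and only if $\alpha\le\log2$.*

Without censoring, analytic and entire densities are covered as well.

**THEOREM 2.4.** *Suppose it is known that $C_i=\infty$. Then Theorems 2.1–2.3 and their corollaries hold for every $r>0$, and in Case I the protocols can be taken non-interactive.*

*Remark 2.1.* At a fixed privacy level the logarithmic factor in (1.1) is squared and the factor $f(x)$ disappears. The cost of censoring becomes $\bar G(x)^{-2}$ instead of $\bar G(x)^{-1}$.

*Remark 2.2.* We have no closed form for $J_\alpha^*$. Clearly $J_0^*\le J_\alpha^*\le2J_0^*$. The least $L^1$ norm of $h\in\mathcal B$ with $h(0)=1$ is $\pi/\mathscr C$, where $\mathscr C=0.5409\ldots$ is the constant of Hörmander and Bernhardsson (1993); see also Bondarenko *et al.* (2025). Hence $J_0^*\ge(\pi/2\mathscr C)^2>8.4$. The function $\cos^2(u/2)/(1-u^2/\pi^2)$ gives $J_0^*<14.7$.

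*Remark 2.3.* The non-private lower bound holds with $G$ fixed. Our least favourable family moves $G$ too. Otherwise the censored records would carry a perturbation of the same $L^1$ order as the uncensored ones, and under privacy this is not negligible. Apart from Theorem 2.4, we do not claim an exact constant for known $G$.

## 3. Auxiliary results

Below, $\mathcal J$ stands for $J_\alpha$ or $D_c$, and $\mathcal J^*$ for its infimum. For $0<\eta<1$ fix a Schwartz function $w$ with $0\le w\le1$, $w(0)=1$ and spectrum in $[-\eta,\eta]$. One may take the squared characteristic function of a smooth even density supported in $[-\eta/2,\eta/2]$.

**LEMMA 3.1.**

(a) *$\sqrt{J_\alpha}$, and $\sqrt{D_c}$ for $c>0$, are continuous seminorms on $L^1$. On $L^2$, $\sqrt{D_c}$ is a seminorm and $D_c(h)\le D_0(h)=\|h\|_2^2$. Also $D_c\le D_{c'}\le(c/c')D_c$ for $0<c'\le c$.*

(b) *If $0\le g\le1$ and $s\ge1$, then $\mathcal J(gh)\le\mathcal J(h)$ and $\mathcal J(h(\cdot/s))\le s^2\mathcal J(h)$.*

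(c) *$0<\mathcal J^*<\infty$.*

(d) *$J_\alpha^*=J_0^*$ if and only if $\alpha\le\log2$. Further, $D_0^*=\pi$, and $D_c^*<\pi$ for $c>0$.*

PROOF. The function $\sqrt{j_\lambda}$ is a norm on $\mathbb R^2$, symmetric in its arguments, and $j_\lambda(p,m)\ge p^2=j_\lambda(p,0)$. By convexity it is nondecreasing in each argument on the positive quadrant. Since $\int h_\pm$ are sublinear in $h$, (a) and (b) follow for $J_\alpha$.

Next, $\sqrt{D_c}$ is a supremum of seminorms, and $D_c(h)\le\|h\|_1^2/c$. The Cauchy–Schwarz inequality and approximation by simple functions give $D_0(h)=\|h\|_2^2$. To compare $gh$ with $h$, replace $A_j$ by its part on which $h$ has the sign of $\int_{A_j}gh$. The remaining claims in (a) and (b) hold term by term.

For (c), use $J_\alpha(h)\ge\|h\|_1^2/4$ and $|h(0)|\le\|h\|_1/\pi$ on $\mathcal B$. If $h(0)=1$, Bernstein's inequality $\|h'\|_\infty\le\|h\|_\infty$ shows that $|h|\ge1/2$ on an interval of length one. Hence $D_c(h)\ge1/(4+4c)$.

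For (d), note that $j_\lambda(p,m)=\max(p,m)^2$ when $\lambda\le2$ and $p,m\ge0$. Indeed, $\lambda m^2+(p-m)^2\le2p^2$ if $p\ge m$.

Now let $e^\alpha>2$. A minimizing sequence for $J_\alpha$ is bounded in $L^1$, so along a subsequence its Fourier transforms converge weakly in $L^2[-1,1]$. The functions then converge pointwise. By Fatou's lemma and monotonicity of $j_\lambda$, the limit $h$ is a minimizer.

Suppose that $J_\alpha^*=J_0^*$. Then $h$ also minimizes $\max(p,m)$, where $p=\int h_+$ and $m=\int h_-$. If $m>p$, a small step from $h$ towards $w$ lowers this maximum. If $p>m$, so does a small step towards $(1-k^2u^2)w(u)$ with $k$ large, since the positive part of this function has integral at most $2/k$. Thus $p=m$. But then $J_\alpha(h)=2p^2/(1+2e^{-\alpha})>p^2$, a contradiction.

Finally, $h(0)^2\le\|h\|_2^2/\pi$ on $\mathcal B$. The function $h_0(u)=\sin u/u$ has $\|h_0\|_2^2=\pi$ and is an $L^2$ limit of elements of $\mathcal B$ equal to one at zero. So $D_0^*=\pi$ and $D_c^*\le D_c(h_0)$. For $c>0$ and $t_j=\int_{A_j}h_0/(|A_j|+c)$,

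$$\pi-\sum_j\frac{(\int_{A_j}h_0)^2}{|A_j|+c}=\Big\|h_0-\sum_jt_j1_{A_j}\Big\|_2^2+c\sum_jt_j^2\ \ge\ \inf_{t\ge0}\big\{\|(|h_0|-t)_+\|_2^2+ct^2\big\}>0.\qquad\square$$

The next lemma bounds the information that a transcript can contain about one record. Let $P$ be a law for $X$ and write $\langle g\rangle=\int g\,dP$. A *private posterior* is a random function $L\ge0$ such that

$$\langle L\rangle=1,\qquad EL(\xi)=1\ \text{ for $P$-almost all }\xi,\qquad L(\xi)\le\lambda L(\xi')\ \text{ for all }\xi,\xi'.$$

Put $I(g)=E(\langle gL\rangle-\langle g\rangle)^2$. The reduction to extreme points in part (b) is in the spirit of the staircase mechanisms of Kairouz *et al.* (2016). Part (c) uses a rounding device familiar from facility location on a line.

**LEMMA 3.2.** *For every private posterior and every $g\in L^2(P)$:*

(a) $I(g)\le\min(1,\gamma^2)\langle g^2\rangle$.

(b) $I(g)\le\kappa^{-1}j_\lambda(\langle g_+\rangle,\langle g_-\rangle)$.

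(c) *If $\langle g\rangle=0$, then, with the supremum over finite families of disjoint sets,*

$$I(g)\le\mathcal D(g):=\sup\sum_j\frac{\langle g1_{A_j}\rangle^2}{P(A_j)+1/\gamma}.$$

(d) *If $L$ is the posterior density of a private binary channel, then $I(g)\le\kappa^{-1}\max(\langle g_+\rangle,\langle g_-\rangle)^2$.*

PROOF. (a) Use Jensen's inequality for the bound $1$, and $|L-1|\le\gamma$ for the bound $\gamma^2$.

(b) Put $p=\langle g_+\rangle$ and $m=\langle g_-\rangle$. We may assume that $d=p-m\ge0$. Define $u,v$ by $\langle g_+L\rangle=p(1+\gamma u)$ and $\langle g_-L\rangle=m(1+\gamma v)$, taking the value zero if the corresponding mass vanishes. Then $Eu=Ev=0$ and $I(g)=\gamma^2E(pu-mv)^2$.

The numbers $1+\gamma u$, $1+\gamma v$ and $1$ are averages of $L$, so their ratios are at most $\lambda$. Hence $(u,v)$ lies in the hexagon whose vertices are $(1,0)$, $(1,1)$, $(0,1)$ and these points multiplied by $-1/\lambda$. Set

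$$z=j_\lambda(p,m)/\lambda,\qquad A=p^2-z,\qquad B=\max(m^2-z,\ d^2-p^2).$$

We claim that $(pu-mv)^2\le z+Au+Bv$ on the hexagon. By convexity it suffices to check the vertices. The first three hold by the choice of $A$ and $B$. The other three require

$$\lambda z\ge p^2,\qquad B\le(\lambda+1)z-p^2-d^2/\lambda,\qquad B\le\lambda z-m^2/\lambda .$$

For both candidates for $B$, these follow from $\lambda z\ge p^2\ge\max(m^2,d^2)$ and $(\lambda+2)z\ge p^2+m^2+d^2/\lambda$. Taking expectations gives $I(g)\le\gamma^2z$, which is (b).

(c) Write $L=l(1+\gamma v)$, where $l=\operatorname{ess\,inf}L$ and $v$ is a random function with values in $[0,1]$. Let $t=\langle gL\rangle$. Then $t=\gamma l\langle gv\rangle$ and $1=l+\gamma l\langle v\rangle$, so

$$t^2=\gamma l\,\langle(2tg-t^2)v\rangle-lt^2 .$$

Define finite measures on the line by $\nu(B)=E[\gamma l\,1\{t\in B\}]$ and $\nu_\xi(B)=E[\gamma l\,v(\xi)1\{t\in B\}]$. Since $EL(\xi)=1$, we have $\nu_\xi(B)\le\min(1,\nu(B))$. Therefore

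$$I(g)\le\Big\langle\int_0^\infty\min\big(1,\nu\{t:2tg-t^2>z\}\big)\,dz\Big\rangle-\frac1\gamma\int t^2\,d\nu .\tag{3.1}$$

Let $U$ be uniform on $(0,1)$. Let $t_1,t_2,\dots$ be the values of the quantile function of $\nu$ at those points $U,U+1,\dots$ that are smaller than $\nu(\mathbb R)$. This finite random family has intensity $\nu$, and it meets any interval $B$ with probability $\min(1,\nu(B))$. The sets in (3.1) are intervals. So the right side of (3.1) is the expectation of

$$\Big\langle\max_j(2t_jg-t_j^2)_+\Big\rangle-\frac1\gamma\sum_jt_j^2 .$$

Let $A_j$ be the set where $j$ is the first index attaining a positive maximum. The last display equals $\sum_j\{2t_j\langle g1_{A_j}\rangle-t_j^2(P(A_j)+1/\gamma)\}$. Maximizing each term over $t_j$ shows that it is at most $\mathcal D(g)$.

(d) Let $\chi(\xi)$ be the probability of the first symbol, and let $d=\sup\chi-\inf\chi$. We may assume that $d>0$. Then

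$$I(g)=\frac{\langle g(\chi-\langle\chi\rangle)\rangle^2}{\langle\chi\rangle(1-\langle\chi\rangle)}.$$

The numerator is at most $d^2\max(p,m)^2$. Privacy gives $\inf\chi\ge d/\gamma$ and $1-\sup\chi\ge d/\gamma$. By concavity, the denominator is at least $(d/\gamma)(d/\gamma+d)=\kappa d^2$. □

The censoring model with both laws unknown is known to be saturated (cf. Gill *et al.* (1997)). We prove the version that we need. Here $P$ is the law of $X$ under $(f,G)$, and $S(y)=P(Z\ge y)=\bar F(y)\bar G(y-)$.

**LEMMA 3.3.** *Let $s$ range over real trigonometric polynomials with arbitrary frequencies and $Es(T)=0$. Let $t$ range over bounded functions with $Et(C)=0$. Then the functions $E[s(T)+t(C)\mid X]$ are dense among the centred elements of $L^2(P)$.*

PROOF. Let a centred $g$ be orthogonal to all of them. Trigonometric polynomials are dense in $L^2(F)$, so $E[g\mid T]=E[g\mid C]=0$. With $g_i=g(\cdot,i)$, this gives

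$$g_1(y)\bar G(y-)+\int_{[0,y)}g_0\,dG=0\quad F\text{-a.e.},\qquad g_0(y)\bar F(y)+\int_{-\infty}^yg_1\,dF=0\quad G\text{-a.e.}$$

On $\{S>0\}$ the function $A(y)=\int_{-\infty}^y|g_1|\,dF$ is finite. The second equation gives $|g_0|\le A/\bar F$, and then the first gives $|g_1|\le A/S$. By Gronwall's lemma, $A=0$ on $\{S>0\}$. Since $S(Z)>0$ almost surely, $g=0$. □

Two cruder mechanisms will handle terms of smaller order. They use the unary encoding of Wang *et al.* (2017) and the dyadic decomposition standard for range queries (Cormode *et al.* (2019)).

**LEMMA 3.4.**

(a) *If $\Psi$ is a known function with $|\Psi|\le M$, one private message gives an unbiased estimate of $E\Psi(X)$ with second moment at most $4E\Psi^2+11\kappa M^2$.*

(b) *Let $0\le g\le1$ be known, let $\tau>0$, and let $\ell\ge1$ be an integer. Put $y_j=j\tau2^{-\ell}$, $0\le j\le2^\ell$. One private message gives unbiased estimates of all the numbers $E[g(X)1\{Z<y_j\}]$, each with second moment at most an absolute constant times $\ell(1+\kappa\ell)$.*

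(c) *For fixed $\alpha$, (a) and (b) hold for one-bit messages with public randomization, with constants depending on $\alpha$.*

PROOF. Suppose that a respondent holds either a symbol $\iota$ from a countable set or no symbol. For each $i$ the respondent sends an independent bit, with mean $1/2$ if $i=\iota$ and mean $1/(\lambda+1)$ otherwise. All likelihood ratios with respect to the no-symbol law lie in $[(\lambda+1)/(2\lambda),(\lambda+1)/2]$, so this channel is private.

Affine rescaling of the bits gives variables $U_i$ which, given the symbol, are independent with means $1\{i=\iota\}$ and variances $4\kappa+1\{i=\iota\}$. Thus, for square summable $(z_i)$,

$$E\Big(\sum_iz_iU_i\Big)^2\le2Ez_\iota^2+4\kappa\sum_iz_i^2,\tag{3.2}$$

where $z_\iota=0$ if there is no symbol.

For (a), if $2^{-k-1}M<|\Psi(X)|\le2^{-k}M$, round $\Psi(X)$ at random and without bias to $0$ or to $2^{-k}M\operatorname{sign}\Psi(X)$. Apply (3.2) with the symbols $\pm2^{-k}M$, $k\ge0$.

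For (b), let the cells of level $k\in\{0,\dots,\ell\}$ be the dyadic subintervals of $[0,\tau)$ of length $\tau2^{-k}$, and add $(-\infty,0)$ to level zero. Draw a level uniformly. With probability $g(X)$, the respondent's symbol is the cell of that level containing $Z$, if there is one. Otherwise there is no symbol. Each $(-\infty,y_j)$ is a disjoint union of at most $\ell+2$ cells. Sum $(\ell+1)U_i$ over those of them that belong to the drawn level. This sum is unbiased, and by (3.2) its second moment is at most $(\ell+1)(2+4\kappa(\ell+2))$.

For (c), take public independent random signs $\varepsilon_i$. The respondent sends a sign $Y'$ with mean $\varepsilon_\iota\gamma/(\lambda+1)$, or with mean zero if there is no symbol. The variables $U_i=\varepsilon_iY'(\lambda+1)/\gamma$ have the same means as before. They satisfy (3.2) with $4$ replaced by $(\lambda+1)^2/\lambda$. □

The main term will be disclosed by randomized response (Warner (1965)). A respondent holding $i\in\{0,\dots,k\}$ reports $j$ with probability $(1+\gamma1\{j=i\})/(\lambda+k)$. Given numbers $t_0=0,t_1,\dots,t_k$ with sum $t_\bullet$, the report $j$ is decoded as

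$$\psi=\big((\lambda+k)t_j-t_\bullet\big)/\gamma .$$

Direct calculation gives $E[\psi\mid i]=t_i$. If $i$ has probability $P_i$, then

$$E\psi^2=\frac{(\lambda+k)\sum_it_i^2-t_\bullet^2}{\gamma^2}+\sum_iP_i\,\frac{(\lambda+k)t_i^2-2t_it_\bullet}{\gamma}.\tag{3.3}$$

Accordingly, we assign a *cost* to a function $\sum_{j=1}^kt_j1_{A_j}$ with disjoint $A_j$.

- For $\mathcal J=J_\alpha$ we allow $k=1$, with cost $t_1^2$. If $\alpha>\log2$ we also allow $k=2$, with cost $t_1^2+t_2^2+e^{-\alpha}(t_1-t_2)^2$.
- For $\mathcal J=D_c$ we allow every $k$, with cost $\sum_j(|A_j|+c)t_j^2$.

**LEMMA 3.5.** *Let $\varphi^\circ$ be a simple function with bounded support such that $(\int\varphi^\circ h)^2\le\Gamma\mathcal J(h)$ for all $h\in L^1\cap L^2$. Then $\varphi^\circ$ is almost everywhere a finite convex combination of allowed functions with bounded support and cost at most $\Gamma$.*

PROOF. Let $E_i$ be the sets of positive measure on which $\varphi^\circ$ takes its nonzero values, and work in the span of their indicators. Consider the allowed functions of cost at most $\Gamma$ whose sets $A_j$ are nonempty unions of the $E_i$. They form a finite union of compact ellipsoids. By the separation theorem, it suffices to show that the support function of this set at each $h$ in the span is at least $(\Gamma\mathcal J(h))^{1/2}$.

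Put $z_j=\int_{A_j}h$. The squared support function of one ellipsoid is $\Gamma$ times the quadratic form dual to its cost. The three dual forms are

$$z_1^2,\qquad\frac{z_1^2+z_2^2+e^{-\alpha}(z_1+z_2)^2}{1+2e^{-\alpha}},\qquad\sum_j\frac{z_j^2}{|A_j|+c}.$$

For $J_\alpha$, choose the $A_j$ among $\{h>0\}$ and $\{h<0\}$. For $D_c$, the sets in Definition 2.2 may be restricted to $\bigcup_iE_i$. The sum is then convex in the numbers $|A_j\cap E_i|$. It is therefore maximal when each $E_i$ is assigned entirely to one $A_j$ or to none. □

## 4. Approximation lemma

We now construct a kernel with negligible bias and nearly minimal cost. Duality between kernels and least favourable perturbations is classical (Donoho and Liu (1991)). The trimming by a compactly supported function is taken from Belitser and Levit (2001).

If $g(y)=\int e^{ity}\,d\omega(t)$, then Minkowski's inequality and the subadditivity of $|t|^r$ give

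$$\|gf\|_\delta\le\|f\|_\delta\int e^{\delta|t|^r}\,d|\omega|(t).\tag{4.1}$$

Fix a smooth $q$ supported in $[-\eta,\eta]$, with $0\le q\le1$, $q(0)=1$ and $\int e^{\delta|t|^r}|\hat q(t)|\,dt<\infty$. Such a function exists because $r<1$; see Belitser and Levit (2001), (2.2) and (2.10).

**LEMMA 4.1. (APPROXIMATION LEMMA)** *There is a bounded, rapidly decreasing function $\varphi$ such that*

$$\Big(\int\varphi h\Big)^2\le(1+\eta)^2\,\mathcal J(h)/\mathcal J^*,\qquad h\in L^1\cap L^2 .\tag{4.2}$$

*Moreover, with $a=(1+\eta)a_n$ and $K(y)=a\,\varphi(a(y-x))\,q(y-x)$, we have, uniformly over $\mathcal F_\delta$,*

$$\Big(\int Kf-f(x)\Big)^2=O(N^{-1}).$$

PROOF. On $\mathcal B$ we have $h(0)^2\le\mathcal J(h)/\mathcal J^*$. By Lemma 3.1(a) and the Hahn–Banach theorem, there is a bounded $\varphi_0$ with $\int\varphi_0h=h(0)$ on $\mathcal B$ and $(\int\varphi_0h)^2\le\mathcal J(h)/\mathcal J^*$ on $L^1\cap L^2$. For $\mathcal J=D_0$, simply take $\varphi_0(u)=\sin u/(\pi u)$. Put $s=1+\eta$ and

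$$\varphi(u)=s\,\varphi_0(su)\,w(u).$$

Then (4.2) follows from Lemma 3.1(b). If $h$ is real, continuous and bounded, with spectrum in $[-1,1]$, then $(wh)(\cdot/s)\in\mathcal B$. Hence $\int\varphi h=h(0)$.

Let $g=q(\cdot-x)f$. By (4.1), $\|g\|_\delta$ is bounded over $\mathcal F_\delta$. The kernel $a\varphi(a(\cdot-x))$ reproduces at $x$ the part of $g$ with frequencies in $[-a,a]$. Therefore

$$\Big|\int Kf-f(x)\Big|\le\frac{1+\|\varphi\|_1}{2\pi}\int_{|t|>a}|\hat g|\le C\Big(\int_{|t|>a}e^{-2\delta|t|^r}dt\Big)^{1/2}.$$

For $|t|>a$ we have $e^{-2\delta|t|^r}\le N^{-1}\exp\{-2\delta(1-s^{-r})|t|^r\}$, and the last factor is integrable. □

## 5. Proofs of theorems

Put $\rho=f(x)\bar G(x)$ and $v_n=(\kappa a_n^2+a_n)/n$. In both cases $\sigma_n^2\asymp v_n$ uniformly on $V$. Since $1+\kappa\asymp n/N$, we also have

$$a_n/N=O(v_n),\qquad v_n=O(a_n^2/N).\tag{5.1}$$

**PROOF OF THEOREM 2.1.** Take $\eta<\min(x,b)$ so small that $S(x+\eta)\ge\eta$ and $2\eta\le\rho\le1/(2\eta)$ on $V$. All bounds below are uniform on $V$. Constants $C$ may depend on $\eta$, while constants $C_0$ do not. Split the respondents into three groups of size $\lfloor\eta n\rfloor$ and a main group containing the rest.

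*Step 1: the censoring weights.* Let $\tau=x+\eta$. Since the censoring times are nonnegative, for $y\in[0,\tau]$

$$W(y):=\frac1{\bar G(y-)}=\frac{S(0)e^{-\Lambda(y)}}{S(y)},\qquad\Lambda(y)=\int_0^y\frac{f}{\bar F}=E\,\frac{\Delta1\{0\le Z<y\}}{S(Z)}.$$

Choose $\ell$ with $2^\ell\asymp N^{3/4}$, and put $\epsilon_n^2=\ell(1+\kappa\ell)/n$. Because $r<1$, we have $\ell=o(a_n)$. Hence

$$\epsilon_n^2=o(v_n),\qquad2^{-\ell}=o(\epsilon_n),\qquad2^\ell\epsilon_n^2\to0.\tag{5.2}$$

The first group uses Lemma 3.4(b) with $g=1$. This gives an estimate $\tilde S$ of $S$ on the grid. We truncate it to $[\eta,1]$ and extend it as a constant on each $[y_j,y_{j+1})$. Its root mean square error at $y$ is at most $C\epsilon_n+d(y)$, where $d(y)=S(y_j)-S(y)$. By monotonicity, $\int_0^\tau d\le\tau2^{-\ell}$.

The second group uses Lemma 3.4(b) with $g=\eta\Delta1\{0\le Z<\tau\}/\tilde S(Z)$. Divide the estimates by $\eta$, take positive parts and extend in the same way, obtaining $\tilde\Lambda$. Since $f$ is bounded, Minkowski's inequality bounds the root mean square error of $\tilde\Lambda(y)$ by

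$$C\Big(\epsilon_n+\int_0^\tau(\epsilon_n+d)+2^{-\ell}\Big)\le C\epsilon_n .$$

Put $\tilde W=\tilde S(0)e^{-\tilde\Lambda}/\tilde S$. Then $0<\tilde W\le1/\eta$ and

$$\big(E(\tilde W(y)-W(y))^2\big)^{1/2}\le C(\epsilon_n+d(y)).\tag{5.3}$$

The function $d$ vanishes on the grid. So (5.2), Chebyshev's inequality and a union bound give $\max_j|\tilde W(y_j)-W(y_j)|\to0$ in probability. By condition (iii),

$$\sup_{|y-x|\le a_n^{-1/2}}|\tilde W(y)-W(x)|\to0\quad\text{in probability}.\tag{5.4}$$

Also, $\tilde\rho=N^{1/4}\tilde S(x)\{\tilde\Lambda(x+N^{-1/4})-\tilde\Lambda(x)\}$ is consistent for $\rho$.

*Step 2: the estimator.* In Case I take $\mathcal J=J_\alpha$. In Case II take $\mathcal J=D_{c'}$ with $c'=c_0/\rho'$, where $\rho'$ is the integer power of $1+\eta$ in $[\eta,1/\eta]$ nearest to $\tilde\rho$. Only finitely many functionals can occur.

Let $\varphi$, $a$ and $K$ be as in Lemma 4.1. By truncating $\varphi$ and rounding it towards zero, choose a simple function $\varphi^\circ$ with bounded support such that

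$$\|\varphi-\varphi^\circ\|_\infty+\|\varphi-\varphi^\circ\|_2\le\eta .$$

By Lemma 3.1(b), it satisfies (4.2) too. Define

$$\Phi(X)=\Delta K(Z)\tilde W(Z),\qquad\Phi^\circ(X)=a\tilde W(x)\,\Delta\,\varphi^\circ(a(Z-x)),\qquad\Psi=\Phi-\Phi^\circ .$$

The third group estimates the mean of $\Psi$ by Lemma 3.4(a), with $M=\sup|\Psi|$.

For the main group, decompose $\varphi^\circ$ by Lemma 3.5 with $\Gamma=(1+\eta)^2/\mathcal J^*$. Each respondent is publicly assigned a component $\sum_jt_j1_{A_j}$, independently and with probability equal to its weight. The respondent's symbol is $j$ if $\Delta=1$ and $a(Z-x)\in A_j$, and zero otherwise. It is sent by randomized response, and we average the decoded values $a\tilde W(x)\psi$.

Let $\tilde f_{n,\eta}$ be the sum of the averages from these two groups. Given the first two rounds, its mean is $\int Kf\,\tilde W/W$.

*Step 3: the bias.* For each of the finitely many possible kernels, $\|K\|_1\le C$ and $\|K\|_\infty\le Ca$. By (5.3) and Minkowski's inequality,

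$$E\Big(\int Kf\,\frac{\tilde W-W}{W}\Big)^2\le C(\epsilon_n+a2^{-\ell})^2=o(v_n).$$

Summing over the possible kernels covers the selected one. By Lemma 4.1 and (5.1), the expected squared conditional bias is $o(v_n)$.

*Step 4: the variance.* Write $\Psi(X)=a\Delta\,e(a(Z-x))$, where

$$e(u)=\varphi(u)q(u/a)\tilde W(x+u/a)-\varphi^\circ(u)\tilde W(x).$$

The quantity $\|e\|_\infty+\|e\|_2$ is always at most $C$. By (5.4) and the decay of $\varphi$, it is at most $\eta W(x)+o_P(1)$. So the expected conditional variance of the third group's average is at most

$$\frac{C_0}{\eta n}\,E\big(a\|e\|_2^2+\kappa a^2\|e\|_\infty^2\big)\le(C_0\eta+o(1))\,v_n .$$

In the main group, the symbol $j\ge1$ has probability $P_j=(1+o(1))\rho|A_j|/a$.

In Case I, the first term of (3.3) equals $\kappa t_1^2$ if $k=1$, and $\kappa\{t_1^2+t_2^2+(t_1-t_2)^2/\lambda\}$ if $k=2$. The second term is $O(\lambda/(\gamma a))=o(\kappa)$. Thus $E\psi^2\le\kappa(\Gamma+o(1))$.

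In Case II, (3.3) gives

$$aE\psi^2=\rho\sum_j\big((1+\eta)c+|A_j|\big)t_j^2+o(1).$$

With probability tending to one, $\rho'$ is within a factor $1+\eta$ of $\rho$. On this event, Lemma 3.1(a) bounds the last expression by $(1+C_0\eta)\rho/D_c^*+o(1)$. Off this event it is at most $C$.

Multiply these bounds on $E\psi^2$ by $a^2\tilde W(x)^2/((1-3\eta)n)$, and use (5.4) and the boundedness of $\tilde W$. In both cases the main group contributes at most $(1+C_0\eta+o(1))\sigma_n^2(f,G)$. Adding the three contributions and letting $\eta\downarrow0$ proves the theorem. □

**PROOF OF THEOREM 2.2.** Fix $(f,G)\in V$. Let $\mathcal J=J_\alpha$ in Case I and $\mathcal J=D_c$ in Case II. Fix a rapidly decreasing $h\in\mathcal B$ with $h(0)=1$. Such functions suffice to approach $\mathcal J^*$: replace $h$ by $(wh)(\cdot/(1+\eta))$ and use Lemma 3.1(b).

With $h$ fixed, take a new small $\eta>0$. Constants $C_0$ may now depend on $h$, but not on $\eta$. Put

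$$a=(1-\eta)a_n,\qquad h_a(y)=h(a(y-x)),\qquad\mu=\int h_a\,dF,\qquad H(X)=\Delta h_a(Z).$$

Then $|\mu|\le C_0/a$.

The bounded function $g_*(X)=(1-\Delta)1\{Z<x\}/\bar F(Z)$ has mean $G(x)$, so $-\bar G(x)-g_*$ has mean $-1$. By Lemma 3.3 there are a trigonometric polynomial $s$ and a bounded function $t$ with $Es(T)=-1$, $Et(C)=0$ and

$$\big\|E[s(T)+t(C)\mid X]+\bar G(x)+g_*\big\|_{L^2(P)}\le\eta .\tag{5.5}$$

Fix $\beta$ with $(1-\eta)^r/2<\beta<1/2$, and consider the family

$$f_\theta=f\,\{1+\theta(h_a+\mu s)\},\qquad dG_\theta=(1+\theta\mu t)\,dG,\qquad|\theta|\le\theta_n=N^{-\beta}.$$

For large $n$ these are probability laws. By (4.1),

$$\|f_\theta-f\|_\delta\le C\theta_ne^{\delta a^r}\to0.\tag{5.6}$$

Also $\|f_\theta-f\|_1$ and $\|dG_\theta/dG-1\|_\infty$ are $O(\theta_n)$. Hence the whole family lies in $V$ for large $n$.

Let $P_\theta$ be the corresponding law of $X$. Its density with respect to $P$ is quadratic in $\theta$, with uniformly bounded coefficients, and equals $1+O(\theta_n)$. Let $\zeta_\theta$ be its score. We need two propositions.

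**PROPOSITION 5.1.** *Uniformly in $|\theta|\le\theta_n$,*

$$\|\zeta_\theta-(H-E_\theta H)\|_{L^2(P_\theta)}\le(C_0\eta+o(1))/a .$$

PROOF. Up to a uniform error $O(\theta_n)=o(1/a)$, the score equals

$$H+(1-\Delta)\bar h(Z)+\mu E[s(T)+t(C)\mid X],\qquad\bar h(y)=\frac1{\bar F(y)}\int_y^\infty h_a\,dF .$$

For $y>x+b$, the rapid decrease of $h$ gives $\bar h(y)=o(1/a)$ uniformly. For $y\le x+b$, the function $a\{\bar h(y)-\mu1\{y<x\}/\bar F(y)\}$ is bounded, and it tends to zero when $y\ne x$. Since $G$ has no atom at $x$, we get $(1-\Delta)\bar h(Z)=\mu g_*+o(1/a)$ in $L^2(P)$.

By (5.5), $\zeta_\theta-H$ is therefore within $(C_0\eta+o(1))/a$ of a constant in $L^2(P_\theta)$. Centring under $P_\theta$ does not increase this distance, and $E_\theta\zeta_\theta=0$. □

**PROPOSITION 5.2.** *The Fisher information of the transcript satisfies, uniformly in $|\theta|\le\theta_n$ and over all protocols (1.2),*

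$$\mathcal I_n(\theta)\le(1+C_0\eta+o(1))\,\frac{\mathcal J(h)}{\mathcal J^*}\,\frac{f(x)^2}{\sigma_n^2(f,G)} .$$

PROOF. We first decompose the information over respondents, as in Barnes *et al.* (2020). In this proof $\langle\cdot\rangle$ refers to $P_\theta$. By (1.2), the $X_i$ are independent given $Y$. Their conditional densities $L_i=Q_i(Y,\cdot)/\langle Q_i(Y,\cdot)\rangle$ are private posteriors, and the score of $Y$ is $\sum_i\langle\zeta_\theta L_i\rangle$. For $i\ne k$, conditional independence gives

$$E_\theta\langle\zeta_\theta L_i\rangle\langle\zeta_\theta L_k\rangle=E_\theta\,\zeta_\theta(X_i)\zeta_\theta(X_k)=0 .$$

Thus $\mathcal I_n(\theta)=\sum_iI_i(\zeta_\theta)$, where $I_i$ is the functional $I$ of the posterior $L_i$. By Lemma 3.2(a) and Proposition 5.1,

$$I_i(\zeta_\theta)^{1/2}\le I_i(H)^{1/2}+\min(1,\gamma)\,(C_0\eta+o(1))/a .\tag{5.7}$$

In Case I, $a\langle H_\pm\rangle\to\rho\int h_\pm$. Lemma 3.2(b) gives

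$$I_i(H)\le(1+o(1))\,\frac{\rho^2J_\alpha(h)}{\kappa a^2}.$$

Since $\min(1,\gamma)\le C_0\kappa^{-1/2}$, the claim follows from (5.7) and (2.1).

In Case II, Lemma 3.2(c) gives $I_i(H)\le\mathcal D(H-\langle H\rangle)$. The functional $\sqrt{\mathcal D}$ is a seminorm dominated by the norm of $L^2(P_\theta)$. For $U>0$ put $H_U=H1\{|a(Z-x)|\le U\}$. Then

$$I_i(H)^{1/2}\le\mathcal D(H_U)^{1/2}+C_0a^{-1/2}\|h1_{\{|u|>U\}}\|_2+O(1/a).$$

In $\mathcal D(H_U)$ we may restrict each set to lie in $\{H_U>0\}$ or in $\{H_U<0\}$. On these sets $P_\theta$ has Lebesgue density $(1+o(1))\rho$, uniformly. After rescaling,

$$\mathcal D(H_U)\le(1+o(1))\,\frac\rho a\,D_{a/(\gamma\rho)}(h).$$

Now $a/(\gamma\rho)\to(1-\eta)c$. By Lemma 3.1(a), and letting $U\to\infty$ after $n\to\infty$, we obtain $I_i(H)\le(1+C_0\eta+o(1))\rho D_c(h)/a$. The last term of (5.7) is negligible, and the claim follows from (2.2). □

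To finish, use the van Trees inequality (Gill and Levit (1995)) with the prior density $\theta_n^{-1}\cos^2(\pi\theta/(2\theta_n))$ on $[-\theta_n,\theta_n]$, whose information is $\pi^2\theta_n^{-2}$. It applies because the likelihood of the transcript is a polynomial in $\theta$ with bounded logarithmic derivative. The derivative $\partial f_\theta(x)/\partial\theta=f(x)(1+o(1))$ does not depend on $\theta$. So every protocol and estimator satisfy

$$\sup_{|\theta|\le\theta_n}E_\theta(\tilde f_n-f_\theta(x))^2\ge\frac{f(x)^2(1+o(1))}{\sup_\theta\mathcal I_n(\theta)+\pi^2N^{2\beta}}.$$

By (5.1), $N^{2\beta}\sigma_n^2\to0$. Apply Proposition 5.2, let $\eta\downarrow0$, and then let $\mathcal J(h)\downarrow\mathcal J^*$. □

**PROOF OF COROLLARY 2.2.** The stated condition is equivalent to $a_n/\lambda\to0$. If it holds, Corollary 2.1 and $D_0^*=\pi$ give (1.1).

Otherwise some subsequence belongs to Case I, or to Case II with $c_0>0$. In Case II, $c$ is bounded away from zero on $V$, so $\sup_VD_c^*<\pi$ by Lemma 3.1. In Case I, $\kappa a_n^2/(\log n)^{1/r}\to\infty$. For $\alpha_n\ge1$ this follows from $\kappa a_n\ge a_n/\lambda$. For $\alpha_n<1$ it follows from $\kappa\asymp n/N$ and $\log n\le(1+\log(n/N))\log N$. In either case the equivalence with (1.1) fails. □

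**PROOF OF THEOREM 2.3.** By Lemma 3.4(c), the three small groups in the proof of Theorem 2.1 can use one-bit messages. The main group uses at most three symbols. This proves the first limit.

Now run the same construction with $\mathcal J=J_0$. Only components with $k=1$ occur, and for them the first term of (3.3) is $\kappa t_1^2$ at every privacy level. So one-bit protocols attain (2.1) with $J_0^*$ in place of $J_\alpha^*$.

Conversely, consider any one-bit protocol. Given the public random numbers and the earlier messages, $X_i$ has law $P_\theta$ and $L_i$ is the posterior density of a binary channel. We may therefore use Lemma 3.2(d) instead of Lemma 3.2(b) in Proposition 5.2. This gives the matching lower bound with $J_0^*$. The last assertion is Lemma 3.1(d). □

**PROOF OF THEOREM 2.4.** For the upper bound take $q\equiv1$ and $\tilde W\equiv1$, and omit Step 1. The proof of Lemma 4.1 then has $g=f$ and is valid for every $r>0$. In Case I no preliminary round remains. In Case II, a consistent $\tilde\rho$ is obtained from Lemma 3.4(a) applied to $\tfrac12N^{1/4}1\{|Z-x|<N^{-1/4}\}$. Steps 2–4 are unchanged.

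For the lower bound, note that the convolutions of $f$ with Fejér kernels are band-limited densities converging to $f$ in $\|\cdot\|_\delta$ and in $L^1$. By condition (i) and Lemma 3.1(a), it suffices to treat band-limited $f$. Take $s=-1$ and $t=0$, so that the left side of (5.5) vanishes. The function $f_\theta-f$ has spectrum in $[-a-C,a+C]$. Hence (5.6) is replaced by

$$\|f_\theta-f\|_\delta\le C\theta_ne^{\delta(a+C)^r}=N^{-\beta+(1-\eta)^r/2+o(1)}\to0 .$$

No other step of the preceding proofs uses $r<1$. □
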